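# Local identities and a randomized polynomial algorithm for finding and counting maximum weight cuts on a fixed surface

Claude

*Autonomous unpublished manuscript*

For every fixed surface we give a randomized polynomial time algorithm that finds a maximum weight cut, and counts all such cuts, in a graph embeddable in that surface. The weights are arbitrary integers written in binary. Earlier algorithms for these graphs need polynomially bounded weights.

The result follows from a general theorem. Let $f$ be a polynomial of bounded degree in each variable over a sufficiently large finite field. Suppose that its coefficients with respect to any $k$ variables, $k$ fixed, satisfy a suitable fixed system of algebraic identities. Then an evaluation oracle for $f$ suffices to find a monomial of minimum weight in randomized polynomial time. This applies to every sum of boundedly many determinants in which each variable has a coefficient matrix of bounded rank.

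*Key words:* Max-Cut Problem, Graphs on Surfaces, Pfaffians, Scaling, Randomized Algorithms.

## 1. Introduction

Throughout, $G=[V,E]$ is an undirected graph with $n$ nodes, $m$ edges and no loops. For $W\subseteq V$, the *cut* $\delta(W)$ consists of the edges with exactly one end in $W$. Given integer weights $c_e$ of either sign, the *max-cut problem* asks for a set $W$ maximizing $c(\delta(W))$. We allow $W=\emptyset$ and $W=V$. The *Euler genus* of a closed surface is 2 minus its Euler characteristic.

Grötschel and Nemhauser [12] solved the max-cut problem in polynomial time for graphs without long odd cycles. They recorded three earlier polynomial cases: planar graphs [15], weakly bipartite graphs [13], and graphs of fixed genus [1]. The last case differs from the others in that it was known only for unit weights.

Galluccio, Loebl and Vondrák [9] later treated fixed genus with polynomially bounded integer weights. Arbitrary weights can be handled for graphs drawn with few crossings [3], and for graphs that become planar after contracting a few given edges [5]. For toroidal graphs, [11] gives upper bounds and a heuristic. To our knowledge, no polynomial algorithm for arbitrary weights, randomized or not, has been published for any surface other than the sphere. The algebraic algorithm of Geelen and Kapadia [10] for the related parity constrained matching problems also needs small weights; see [20] for the connection with cuts.

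The difficulty is cancellation. The generating function of the cuts of an embedded graph is a linear combination of boundedly many Pfaffians, and a maximum cut corresponds to an extreme term of this combination. The extreme terms of the individual Pfaffians may cancel, so optimizing over each Pfaffian separately does not help. The algorithm of [9] therefore computes the whole weight distribution, which has exponential length when the weights are large.

We show that, for fixed Euler genus $g$, a maximum weight cut and the number of such cuts can be computed in randomized polynomial time (Theorem (6.2)). The algorithm has a small probability of error, and the exponent of its running time is $g+O(\log(g+2))$.

Grötschel and Nemhauser also asked for general principles that carry tractability from one class of instances to a larger one, in place of arguments for individual problems. Their question concerned the passage from bipartite graphs to graphs without long odd cycles. We prove such a principle for the passage from small weights to arbitrary weights (Theorem (5.7)).

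For cuts, the principle says the following. Choose $k$ edges and split the generating function into $2^k$ parts, according to which of these edges are cut. Suppose that the parts always satisfy one fixed nonzero polynomial equation. Then finding and counting maximum weight cuts reduces, in randomized polynomial time, to evaluating the generating function.

The algorithm uses no other structure. It also finds a minimum weight monomial of $\det(M_0+\sum_j x_jM_j)$ when $M_1,\dots,M_m$ are matrices of bounded rank over a finite field. Rank one corresponds to weighted linear matroid intersection. The case of alternating matrices of rank two is weighted linear matroid parity, which Iwata and Kobayashi [17] solved deterministically.

Our approach is to introduce the weights one bit at a time, as in the scaling method of Edmonds and Karp [4]. We store the restrictions of the generating function to all sets of $k$ variables, keeping only the terms of nearly optimal weight. To change one weight we need the restrictions to $k+1$ variables, and the identity lets us recover them. The main point is that this recovery loses no precision, however degenerate the identity is at the current point.

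Two ingredients have precedents. The parameter count in Section 2 is of the kind used for lower bounds on determinants with few occurrences of each variable [16]. Recovering a polynomial step by step from an equation satisfied by its derivatives is a technique of Kopparty [18] and of Guo, Kumar, Saptharishi and Solomon [14].

## 2. Local identities

Fix positive integers $k$ and $d$, and put $A=\{0,\dots,d\}^k$ and $N=2^k$. Let $f$ be a polynomial in $x_1,\dots,x_m$ of degree at most $d$ in each variable. For a $k$-element set $S\subseteq\{1,\dots,m\}$, listed in increasing order, write
$$f=\sum_{\alpha\in A} f_{S,\alpha}\,x_S^{\alpha},$$
where the $f_{S,\alpha}$ are polynomials in the variables outside $S$.

A *system of local identities* $\mathcal P$ assigns to every $N$-element set $I\subseteq A$ a nonzero integer polynomial $P_I$ in variables $X_\alpha$, $\alpha\in I$. We say that $f$ *obeys* $\mathcal P$ if
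$$P_I\big((f_{S,\alpha})_{\alpha\in I}\big)=0\qquad\text{for all } S \text{ and } I.$$
For $d=1$ the only choice is $I=A$, so $\mathcal P$ is a single identity.

A finite field is *admissible* for $\mathcal P$ if every $P_I$ remains nonzero over it and has degree less than the characteristic in each variable. All finite fields of sufficiently large characteristic are admissible.

A matrix is *alternating* if it is skew-symmetric with zero diagonal. We say that $f$ has *type* $(r,\kappa)$ if it is a linear combination of $r$ Pfaffians of alternating matrices of even order, where the entries are affine functions of $x$ and each variable occurs in at most $\kappa$ rows of each matrix.

**(2.1) Lemma.** *Suppose $2^k>12r\kappa^3k^4$. One can compute from $r,\kappa,k,d$ a system $\mathcal P$ such that*

(a) *every finite field is admissible for $\mathcal P$;*

(b) *over any field, every polynomial of type $(r,\kappa)$ with degree at most $d$ in each variable obeys $\mathcal P$.*

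**Proof.** Put $q=\kappa k$ and consider
$$\Phi(\xi_1,\dots,\xi_k)=\sum_{h=1}^r z_h\operatorname{Pf}\Big(Y_{h0}+\sum_{i=1}^k\xi_iY_{hi}\Big).$$
Here the $Y_{hi}$ are alternating matrices of order $2q$. Their entries above the diagonal and the $z_h$ are independent parameters. The number of parameters is
$$D=r\big(1+(k+1)q(2q-1)\big)\le 4rkq^2 .$$
The coefficient $\Phi_\alpha$ of $\xi^\alpha$ is an integer polynomial of degree at most $q+1$ in the parameters.

Fix $I$. The $2^N$ products $\prod_{\alpha\in J}\Phi_\alpha$, $J\subseteq I$, lie in a rational vector space of dimension at most
$$\big(N(q+1)+1\big)^D\le 2^{3qD}\le 2^{12r\kappa^3k^4}<2^N .$$
Linear algebra therefore yields a nonzero multilinear polynomial $P_I$ that vanishes on $(\Phi_\alpha)_{\alpha\in I}$. Scale its coefficients to be integers with greatest common divisor one. This gives (a).

For (b), fix $S$ and work over the field of rational functions in the variables outside $S$. Let $M$ be one of the $r$ matrices. The variables of $S$ occur only in a principal submatrix of order at most $q$. After adding diagonal blocks of Pfaffian one if necessary, we may enlarge this submatrix to order $2q$ and reorder the indices so that
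$$M=\begin{pmatrix}M'&B\\-B^T&C\end{pmatrix},$$
where $M'$ has order $2q$ and $B,C$ do not involve $x_S$. If $C$ is nonsingular, then
$$\operatorname{Pf}M=\operatorname{Pf}(C)\operatorname{Pf}(M'+BC^{-1}B^T).$$
If this holds for all $r$ matrices, then $f$, as a polynomial in $x_S$, is a specialization of $\Phi$. So its coefficients satisfy every $P_I$.

In general, replace each $C$ by $C+\varepsilon C_0$, where $C_0$ is a constant nonsingular alternating matrix and $\varepsilon$ is a new indeterminate. The identities then hold as polynomial identities in $\varepsilon$, and we set $\varepsilon=0$. □

Determinants are covered as well. Suppose $M=M_0+\sum_jx_jM_j$ with $\operatorname{rank}M_j\le\rho$ for $j\ge1$. Write $M=M_0+BXC$, where $X$ is diagonal and contains each variable at most $\rho$ times. Then $\det M=\det R$, where
$$R=\begin{pmatrix}M_0&B&0\\0&\mathrm{Id}&-X\\-C&0&\mathrm{Id}\end{pmatrix},\qquad \det R=\pm\operatorname{Pf}\begin{pmatrix}0&R\\-R^T&0\end{pmatrix}.$$
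Hence a linear combination of $r$ such determinants has type $(r,2\rho)$.

## 3. The cut polynomial of an embedded graph

The *cut polynomial* of $G$ is
$$Z_G(x)=\sum_{W\subseteq V}\ \prod_{e\in\delta(W)}x_e .$$
It has degree at most one in each variable. We need the following theorem of Tesler, whose orientable case is also due to Galluccio and Loebl [8].

**(3.1) Theorem** [22]. *Let $H$ be an edge-weighted graph embedded in a fixed surface of Euler genus $g$. The sum, over all perfect matchings of $H$, of the product of the edge weights is a linear combination of $2^g$ Pfaffians with coefficients in $\mathbb Q(\sqrt{-1})$. Each matrix arises from the weighted adjacency matrix of $H$ by multiplying entries by fourth roots of unity. These factors and the coefficients do not depend on the weights, and can be constructed from the embedding in polynomial time.* □

The next reduction is a form of Fisher's construction [6]. We include it to keep track of where the variables occur.

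**(3.2) Lemma.** *If $G$ embeds in a surface of Euler genus $g$, then $Z_G$ has type $(2^g,3)$ over $\mathbb Q(\sqrt{-1})$. For fixed $g$, it can be evaluated at integer points in polynomial time.*

**Proof.** Represent $W$ by $\sigma\in\{\pm1\}^V$. An edge $e=uv$ contributes the factor $\frac12\big((1+x_e)+\sigma_u\sigma_v(1-x_e)\big)$. Expanding the product and summing over $\sigma$ gives
$$Z_G=2^{n-m}\sum_Q\ \prod_{e\in Q}(1-x_e)\prod_{e\notin Q}(1+x_e),$$
where $Q$ ranges over the *even* edge sets, those with even degree at every node.

Find an embedding by Mohar's algorithm [19]. Replace each node of degree greater than three by a path, attaching one old edge to each path node in cyclic order. The resulting graph $G'$ lies in the same surface and has maximum degree at most three. Restriction to $E$ is a bijection from the even sets of $G'$ to those of $G$.

Now form $H$. Replace every node of $G'$ by a triangle with one pendant node, called a *port*, at each corner. Replace every edge of $G'$ by a path of length three between ports of its ends, using each port at most once. This can be done within the surface. For $e\in E$, give the three edges of its path the weights $1-x_e$, $1+x_e$, $1$, in this order. All other edges have weight one.

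On each such path, a perfect matching uses either the middle edge or both outer edges. Suppose $j$ ports of a triangle are covered by outer edges. The other ports must be matched to their corners, which leaves $j$ corners. These have exactly one perfect matching if $j$ is even, and none otherwise.

Thus the perfect matchings of $H$ correspond to the even sets $Q$, and their weighted sum is $2^{m-n}Z_G$. Each $x_e$ occurs only on two adjacent edges of $H$, and so in three rows of its adjacency matrix. Both claims follow from Theorem (3.1). □

## 4. Extending a table

In this section and the next, $k$, $d$ and $\mathcal P$ are fixed, and constants in $O(\cdot)$ may depend on them. Let $\mathbb K$ be an admissible finite field, and let $f\in\mathbb K[x_1,\dots,x_m]$ be a nonzero polynomial that obeys $\mathcal P$. We assume $m>k$, since otherwise $f$ can be interpolated completely.

For $w\in\mathbb Z^m$, the *weight* of a monomial $x^\alpha$ is $w\cdot\alpha$. Let $\mu(w)$ be the least weight of a monomial of $f$, and put
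$$F_w(t,x)=t^{-\mu(w)}f(t^{w_1}x_1,\dots,t^{w_m}x_m).$$
This is a polynomial in $t$ and $x$. Its coefficient of $t^i$ consists of the terms of $f$ of weight $\mu(w)+i$.

Given a *base point* $a\in\mathbb K^m$, let $F_w|_S$ be the result of substituting $x_i=a_i$ for all $i\notin S$. The *table* $T(w,a,L)$ consists of $\mu(w)$ and the polynomials
$$F_w|_S \bmod t^L,\qquad |S|=k .$$
We call $L$ its *precision*. We will show that, for most $a$, the table determines the restrictions to $k+1$ variables with the same precision.

For a polynomial $H$ in $t$, $t^{-1}$ and other variables, let $\operatorname{ord}H$ be the least exponent of $t$ in $H$, with $\operatorname{ord}0=\infty$. Congruence modulo $t^h$ means that the difference has order at least $h$.

For a polynomial $P(X)$, define $P_\beta$ by $P(X+Y)=\sum_\beta P_\beta(X)Y^\beta$. We write $|\beta|$ for the sum of the entries of $\beta$, and $1_\alpha$ for a unit vector. In every characteristic,
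$$P_\beta(X+Y)=\sum_{\gamma\ge\beta}\binom{\gamma}{\beta}P_\gamma(X)Y^{\gamma-\beta},\qquad \frac{\partial P_\beta}{\partial X_\alpha}=(\beta_\alpha+1)P_{\beta+1_\alpha}.$$

The first lemma turns an identity into a linear equation. The gradient of $P$ itself may be divisible by a high power of $t$, so that using it would lose precision. We use the gradient of a suitable $P_\beta$.

**(4.1) Lemma.** *Let $P$ be a nonzero polynomial in $X_\alpha$, $\alpha\in I$, with coefficients in $\mathbb K[t,t^{-1}]$ and with degree less than the characteristic in each $X_\alpha$. Let $\varphi(y)=\sum_h\varphi_hy^h$ be a polynomial with $\varphi_h\in\mathbb K[t]^I$. Suppose that $P(\varphi(y))=0$ and*
$$\operatorname{ord}P_\beta(\varphi_0)=\operatorname{ord}P_\beta(\varphi(y))\qquad\text{for all }\beta. \tag{4.2}$$
*Let $L,i\ge1$, and let $\psi_h\in\mathbb K[t]^I$ satisfy $\psi_h\equiv\varphi_h\pmod{t^L}$ for $h<i$. From $P$, $L$ and $\psi_0,\dots,\psi_{i-1}$ one can compute $u\in\mathbb K[t]^I$ and $b\in\mathbb K[t]$ such that*

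(a) *$u\cdot\varphi_i\equiv b\pmod{t^L}$;*

(b) *$u \bmod t$ is nonzero and depends only on $P$, $L$ and $\varphi_0$.*

**Proof.** Put
$$\nu_\beta=\operatorname{ord}P_\beta(\varphi_0)+(L-1)|\beta|,\qquad \nu=\min_\beta\nu_\beta .$$
If $X^\beta$ is a monomial of $P$ of largest total degree, then $P_\beta$ is a nonzero element of $\mathbb K[t,t^{-1}]$. So $\nu$ is finite. On the other hand, $\nu_0=\infty$.

Let $\psi(y)=\sum_{h<i}\psi_hy^h$ and $e(y)=\sum_{h<i}(\psi_h-\varphi_h)y^h$. Every entry of $e(y)$ has order at least $L$. By (4.2), for $\gamma\ge\beta$ with $\gamma\ne\beta$, the product $P_\gamma(\varphi(y))\,e(y)^{\gamma-\beta}$ has order at least
$$\nu-(L-1)|\gamma|+L(|\gamma|-|\beta|)\ \ge\ \nu+1-(L-1)|\beta| .$$
Consequently, for every $\beta$,
$$P_\beta\big(\varphi(y)+e(y)\big)\equiv P_\beta\big(\varphi(y)\big)\pmod{t^{\,\nu+1-(L-1)|\beta|}}. \tag{4.3}$$

Set $y=0$ in (4.3). We see that $\operatorname{ord}P_\beta(\psi_0)+(L-1)|\beta|$ equals $\nu$ if $\nu_\beta=\nu$, and exceeds $\nu$ otherwise. So we can compute $\nu$ and all $\beta$ that attain it.

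Among these choose $\beta^*$ with $|\beta^*|$ least, breaking ties lexicographically. Since $\beta^*\ne0$, we can write $\beta^*=\beta+1_{\alpha^*}$, where $\alpha^*$ is the first index in the support of $\beta^*$. Then $\nu_\beta\ge\nu+1$. Define
$$v=\nu-(L-1)(|\beta|+1),\qquad u=t^{-v}\,\nabla P_\beta(\psi_0).$$

The entry $u_\alpha$ equals $(\beta_\alpha+1)t^{-v}P_{\beta+1_\alpha}(\psi_0)$. By (4.3) it lies in $\mathbb K[t]$, and its value modulo $t$ does not change when $\psi_0$ is replaced by $\varphi_0$. For $\alpha=\alpha^*$ this value is nonzero, because $\nu_{\beta^*}=\nu$ and $\beta^*_{\alpha^*}$ is positive and less than the characteristic. This proves (b).

We have $\nu+1-(L-1)|\beta|=v+L$. Since $\nu_\beta\ge\nu+1$, (4.2) and (4.3) give
$$P_\beta\big(\psi(y)+\varphi_iy^i+\varphi_{i+1}y^{i+1}+\cdots\big)\equiv0\pmod{t^{v+L}}.$$
The coefficient of $y^i$ on the left is $b'+t^v\,u\cdot\varphi_i$, where $b'$ is the coefficient of $y^i$ in $P_\beta(\psi(y))$. Hence $b=-t^{-v}b'$ satisfies (a), and in particular lies in $\mathbb K[t]$. □

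The next lemma will show that these equations suffice.

**(4.4) Lemma.** *Let $U$ be a $\mathbb K$-vector space of polynomials in $\xi_1,\dots,\xi_k$ of degree at most $d$ in each variable, with $\dim U<2^k$. There is a nonzero polynomial $\Delta$ of degree at most $d2^k$ with the following property. If $a\in\mathbb K^k$ and $\Delta(a)\ne0$, then no nonzero member of $U$ becomes zero under each of the $k$ substitutions $\xi_i=a_i$.*

**Proof.** Consider the linear map that sends a member of $U$ to the results of the $k$ substitutions. Regard $a$ as a vector of indeterminates. The matrix of this map has entries of degree at most $d$ in $a$. If it has full column rank, let $\Delta$ be a nonzero minor of order $\dim U$.

Otherwise there is a nonzero polynomial $H(a,\xi)\in\mathbb K[a]\otimes U$ that becomes zero under each substitution $\xi_i=a_i$. Take $2k$ independent indeterminates $a_i^0,a_i^1$. For $\sigma\in\{0,1\}^k$ put $a^\sigma=(a_1^{\sigma_1},\dots,a_k^{\sigma_k})$.

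If $\sigma$ and $\tau$ agree in some position, then $H(a^\sigma,a^\tau)=0$. If they differ in every position, then $H(a^\sigma,a^\tau)\ne0$, as its arguments are distinct indeterminates. So the $2^k$ polynomials $H(a^\sigma,\xi)$ are linearly independent over the field of rational functions in the $a_i^0,a_i^1$. They all lie in the span of $U$ over that field, contradicting $\dim U<2^k$. □

Recall that a nonzero polynomial of degree $D$ vanishes at a uniformly random point over $\mathbb K$ with probability at most $D/|\mathbb K|$ [21].

**(4.5) Theorem.** *There is a procedure that receives $w$, $a$, $L$, the table $T(w,a,L)$, a $k$-element set $S$ and an index $j\notin S$, and has the following properties.*

(a) *It uses $O(L^2)$ operations on field elements and on exponents of $t$.*

(b) *For fixed $w,L,S,j$ and uniformly random $a$, it returns $F_w|_{S\cup\{j\}} \bmod t^L$, except with probability $O(m/|\mathbb K|)$.*

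**Proof.** Put $y=x_j-a_j$ and write
$$F_w|_{S\cup\{j\}}=\sum_{i=0}^d\varphi_iy^i .$$
Each $\varphi_i$ is a polynomial in $x_S$, which we identify with its coefficient vector in $\mathbb K[t]^A$. Modulo $t^L$, the table contains $\varphi_0=F_w|_S$. For each $s\in S$, its entry for $(S\setminus\{s\})\cup\{j\}$ gives the result of substituting $x_s=a_s$ in every $\varphi_i$.

Since $f$ obeys $\mathcal P$, the coefficients of $F_w$ with respect to $x_S$ satisfy the nonzero polynomials
$$P'_I(X)=P_I\big((t^{\mu(w)-w_S\cdot\alpha}X_\alpha)_{\alpha\in I}\big).$$
Substitute these coefficients into $(P'_I)_\beta$. The result is a polynomial in $t$, $t^{-1}$ and the variables outside $S$, of degree $O(m)$ in those variables. Whenever it is nonzero, we require that the coefficient of its lowest power of $t$ does not vanish at $a$.

There are $O(1)$ such requirements. They involve only the $a_i$ with $i\notin S$, and all hold except with probability $O(m/|\mathbb K|)$. Fix values of these $a_i$ for which they hold. Substituting values for variables can only increase the order, and here substituting all of them leaves it unchanged. Hence (4.2) holds for every $P'_I$.

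Suppose $\varphi_0,\dots,\varphi_{i-1}$ are known modulo $t^L$. For every $I$, Lemma (4.1) supplies an equation
$$u_I\cdot\varphi_i\equiv b_I\pmod{t^L},$$
where $u_I$ is supported on $I$ and $\bar u_I=u_I\bmod t$ is nonzero. Let $U\subseteq\mathbb K^A$ be the common kernel of the $\bar u_I$. If $\dim U\ge N$, then $U$ projects onto $\mathbb K^I$ for some $N$-element set $I$, contradicting $\bar u_I\ne0$. So $\dim U<N$.

By (4.1)(b), the space $U$ depends neither on $i$ nor on $a_S$. Let $\Delta$ be its polynomial from Lemma (4.4). Then $\Delta(a_S)\ne0$ except with probability $O(1/|\mathbb K|)$.

Assume $\Delta(a_S)\neq0$. Combine the equations above with the known results of the substitutions $x_s=a_s$ in $\varphi_i$. This is a linear system for $\varphi_i$ over $\mathbb K[t]/(t^L)$, and by Lemma (4.4) its matrix has full column rank modulo $t$. Some square subsystem is therefore invertible modulo $t^L$, and it determines $\varphi_i \bmod t^L$. We do this for $i=1,\dots,d$.

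All systems have bounded size, and the $P'_I$ have bounded degree and boundedly many terms. The exponents of $t$ in $P'_I$ may be large. However, every polynomial evaluated in Lemma (4.1) is a sum of $O(1)$ expressions, each a power of $t$ times a polynomial of degree $O(L)$ in $t$. We store it as a list of $O(L)$ terms with binary exponents. This gives (a). If some step cannot be carried out, the procedure reports failure. □

## 5. The algorithm

The algorithm starts with zero weights and maintains a table while the weights are doubled or changed by one unit. At the end it moves the base point, in order to evaluate $F_w$ at a prescribed point. If any step cannot be carried out, it reports failure.

**(5.1)** The input consists of an evaluation oracle for $f$, a vector $w\in\mathbb Z^m$ with $|w_j|<2^\ell$, an integer $L_0\ge1$ and a point $z\in\mathbb K^m$. Put $\Lambda=L_0+dm$. For $h=0,\dots,\ell$ define
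$$w^h_j=\operatorname{sign}(w_j)\,\big\lfloor |w_j|/2^{\ell-h}\big\rfloor .$$
Then $w^0=0$, $w^\ell=w$, and $w^h-2w^{h-1}\in\{0,\pm1\}^m$.

**(5.2)** Choose $a\in\mathbb K^m$ uniformly at random. Since $F_0=f$ and $\mu(0)=0$, the table $T(0,a,\Lambda)$ can be interpolated from $O(m^k)$ values of $f$. Perform (5.3)–(5.5) for $h=1,\dots,\ell$, and then go to (5.6).

**(5.3)** Replace $t$ by $t^2$ in the table, and double the stored value of $\mu$. Since $F_{2v}(t,x)=F_v(t^2,x)$ for every weight vector $v$, this yields $T(2w^{h-1},a,2\Lambda)$.

**(5.4)** Treat in turn each $j$ with $w_j^h\ne2w_j^{h-1}$. Let $T(v,a,L)$ be the current table, and let $v'$ arise from $v$ by changing $v_j$ to $w_j^h$. Define
$$H=\begin{cases}F_v(t,x_1,\dots,tx_j,\dots,x_m)&\text{if }v'_j=v_j+1,\\[2pt] t^dF_v(t,x_1,\dots,t^{-1}x_j,\dots,x_m)&\text{if }v'_j=v_j-1.\end{cases}$$
Thus $H$ arises from $F_v$ by multiplying the coefficient of $x_j^i$ by $t^i$ or by $t^{d-i}$. Hence $H=t^\theta F_{v'}$ for some $\theta\in\{0,\dots,d\}$. The difference $\mu(v')-\mu(v)$ is $\theta$ in the first case and $\theta-d$ in the second.

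Compute $H|_S \bmod t^L$ for every $k$-element set $S$. If $j\in S$, this is immediate from the table. If $j\notin S$, obtain $F_v|_{S\cup\{j\}} \bmod t^L$ by Theorem (4.5), carry out the multiplication, and set $x_j=a_j$.

Take $\operatorname{ord}H(t,a)$, read from any of these restrictions, as the value of $\theta$. Divide all entries by $t^\theta$, update $\mu$, and truncate to obtain $T(v',a,L-d)$.

**(5.5)** The current weights are now $w^h$, and the precision is at least $2\Lambda-dm\ge\Lambda$. Truncate the table to precision $\Lambda$.

**(5.6)** Fix $dm+1$ distinct nonzero elements $\lambda\in\mathbb K$. For each of them, start from $T(w,a,\Lambda)$ and move the base point to $b=z+\lambda(a-z)$, one coordinate at a time. When coordinate $j$ is moved, the entries with $j\in S$ do not change. For $j\notin S$, apply Theorem (4.5) and set $x_j=b_j$.

The last table gives $F_w(t,z+\lambda(a-z)) \bmod t^\Lambda$. This expression has degree at most $dm$ in $\lambda$. Interpolate it at $\lambda=0$, and return $\mu(w)$ and $F_w(t,z)\bmod t^{L_0}$. □

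To bound the probability of error, consider the sequence of correct tables described in these steps. Its weight vectors and precisions are determined by the input alone. Each of its base points is the image of $a$ under a fixed affine bijection of $\mathbb K^m$, because $\lambda\ne0$ in (5.6). So each base point is uniformly distributed.

The first departure from this sequence can occur in only two ways.

* The procedure of Theorem (4.5) fails on a correct table. There are $O(m^{k+1}(\ell+m))$ calls, and each fails with probability $O(m/|\mathbb K|)$.
* The value taken for $\theta$ in (5.4) is wrong. The precision there always exceeds $d$, so this requires $F_{v'}(0,a)=0$. But $F_{v'}(0,x)$ is a nonzero polynomial of degree at most $dm$. The probability is therefore at most $dm/|\mathbb K|$ for each of at most $\ell m$ steps.

Adding these probabilities, and counting $O(\Lambda^2)$ operations for each update of an entry, we obtain the general theorem.

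**(5.7) Theorem.** *Fix $k$, $d$ and a system $\mathcal P$ of local identities. Let $\mathbb K$ be an admissible finite field with more than $dm+1$ elements. Let $f\in\mathbb K[x_1,\dots,x_m]$ be a nonzero polynomial of degree at most $d$ in each variable that obeys $\mathcal P$.*

*Given $w\in\mathbb Z^m$ with $|w_j|<2^\ell$, an integer $L_0\ge1$ and $z\in\mathbb K^m$, the algorithm computes $\mu(w)$ and $F_w(t,z)\bmod t^{L_0}$, except with probability*
$$O\big(m^{k+2}(\ell+m)/|\mathbb K|\big).$$
*It uses $O(m^k)$ evaluations of $f$, at points that do not depend on $w$. It also uses $O\big(m^{k+1}(\ell+m)(L_0+m)^2\big)$ operations on field elements and on integers of $O(\ell+\log(m+L_0))$ bits.* □

To find a monomial of minimum weight, apply the theorem to the weights
$$w'_j=(d+1)^m w_j+(d+1)^{j-1}. \tag{5.8}$$
For every monomial $x^\alpha$ of $f$ we have $0\le\sum_j\alpha_j(d+1)^{j-1}<(d+1)^m$. So the monomial of least $w'$-weight also has least $w$-weight. Its exponents are the digits of $\mu(w')\bmod (d+1)^m$ in base $d+1$.

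## 6. Maximum cuts and other applications

In this section all weights are written in binary. By *randomized polynomial time* we mean that the answer is correct with probability at least $1-2^{-s}$, in time polynomial in the input length and $s$.

**(6.1) Theorem.** *Let $\mathcal G$ be a class of graphs whose cut polynomials all obey the same local identity and can be evaluated at integer points in polynomial time. For $G\in\mathcal G$ with arbitrary integer weights, and for $L$ given in unary, the following can be computed in randomized polynomial time:*

(a) *a maximum weight cut and its weight $c^*$;*

(b) *for each $i=0,\dots,L-1$, the number $n_i$ of sets $W\subseteq V$ with $c(\delta(W))=c^*-i$.*

**Proof.** By random sampling, choose a prime $p>2^n$ so large that $\mathbb F_p$ is admissible and the error bound of Theorem (5.7) is sufficiently small. A prime with polynomially many bits suffices.

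Let $f$ be $Z_G$ modulo $p$, and let $w=-c$. The nonzero coefficients of $Z_G$ are positive and at most $2^n$, so the monomials of $f$ are exactly the cuts of $G$. Theorem (5.7) and (5.8) give a maximum weight cut, from which a set $W$ is recovered by graph search.

Finally, $F_w(t,1,\dots,1)=\sum_i n_it^i$ over $\mathbb F_p$. Since $0\le n_i\le2^n<p$, Theorem (5.7) also gives (b). □

Each cut equals $\delta(W)$ for exactly $2^\omega$ sets $W$, where $\omega$ is the number of components of $G$. So (b) also counts cuts.

**(6.2) Theorem.** *Fix $g\ge0$. For graphs embeddable in a surface of Euler genus $g$, with arbitrary integer edge weights, tasks (a) and (b) of Theorem (6.1) can be solved in randomized polynomial time. In particular, one can find a maximum weight cut and count all such cuts. The exponent of the running time is $g+O(\log(g+2))$.*

**Proof.** Let $k$ be the least positive integer with $2^k>324\cdot2^gk^4$. Then $k=g+O(\log(g+2))$. By Lemmas (3.2) and (2.1), the hypotheses of Theorem (6.1) hold with this $k$. By Theorem (5.7), the running time is $O(m^k)$ times a polynomial whose degree does not depend on $g$. □

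The theorem also solves the problem of finding a maximum weight cut separating two prescribed nodes. As in [12], join the two nodes by an edge of very large weight. This raises the Euler genus by at most two.

Part (b) yields an estimate of the zero-field Ising partition function with no bound on the interaction strengths.

**(6.3) Corollary.** *Fix $g$. For a graph embeddable in a surface of Euler genus $g$, rational weights $c_e$ and rational $\varepsilon\in(0,1)$, the number $\ln\sum_{W\subseteq V}\exp\big(c(\delta(W))\big)$ can be computed to within $\varepsilon$ in randomized time polynomial in the input length and $1/\varepsilon$.*

**Proof.** Put $\eta=\varepsilon/(2m)$ and $c'_e=\lfloor c_e/\eta\rfloor$. Replacing $c$ by $\eta c'$ changes the logarithm by at most $\varepsilon/2$. With $c^*$ and $n_i$ taken for the weights $c'$, the new logarithm is
$$\eta c^*+\ln\sum_i n_i\exp(-\eta i).$$
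Let $L=\lceil(n+\ln(4/\varepsilon))/\eta\rceil$. The terms with $i\ge L$ sum to at most $\varepsilon/4$, while $n_0\ge1$. So the first $L$ terms suffice, and Theorem (6.2) supplies them. □

Theorem (5.7) is not limited to cuts or to multilinear polynomials.

**(6.4) Corollary.** *Fix $r$ and $\rho$. Let $f\ne0$ be given, over a finite field, as a linear combination of $r$ determinants of the form $\det(M_0+\sum_jx_jM_j)$ with $\operatorname{rank}M_j\le\rho$ for $j\ge1$. For arbitrary integer weights, a monomial of $f$ of minimum weight can be found in randomized polynomial time.*

**Proof.** By Section 2, $f$ has type $(r,2\rho)$, and its degree in each variable is at most $\rho$. Pass to a sufficiently large extension field, and apply Lemma (2.1), Theorem (5.7) and (5.8). □

As an illustration, we extend to arbitrary positive lengths a result proved for unit lengths by Björklund, Husfeldt and Taslaman [2]. The use of a determinant for this problem is due to Wahlström [23].

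**(6.5) Corollary.** *Fix $q\ge1$. In a simple graph with positive integer edge lengths, a shortest cycle through $q$ prescribed edges, if there is one, can be found in randomized polynomial time.*

**Proof.** Let the edges be $e_1,\dots,e_q$, and work over a large field of characteristic two. Let $M$ have ones on its diagonal and $M_{uv}=M_{vu}=x_{uv}$ for each edge $uv$, except that one of the two entries for $e_1$ is replaced by zero. All other entries are zero.

Consider the terms of $\det M$ that contain $x_{e_1}$. The permutation cycle through $e_1$ has length at least three. Terms with another cycle of length at least three cancel in pairs, by reversing the first such cycle. What remains is the sum of the distinct monomials
$$\prod_{e\in C}x_e\prod_{e\in J}x_e^2,$$
where $C$ is a cycle through $e_1$ and $J$ is a matching that avoids the nodes of $C$.

Let $f$ be the coefficient of $x_{e_1}\cdots x_{e_q}$ when $\det M$ is viewed as a polynomial in these $q$ variables. Its monomials correspond to the pairs $(C,J)$ in which $C$ contains all the prescribed edges. By interpolation, $f$ is a linear combination of at most $3^q$ determinants with $\rho=2$.

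A random evaluation tests whether $f=0$. If $f\ne0$, apply Corollary (6.4). A monomial of minimum weight has $J=\emptyset$ and describes a shortest cycle. □

## 7. Conclusions

For randomized algorithms, the size of the weights does not affect polynomial solvability of the max-cut problem on a fixed surface. The embedding is needed only to establish a local identity and to evaluate the cut polynomial for the first table.

We have not obtained a deterministic algorithm. For that it would suffice to construct a base point satisfying the conditions in Sections 4 and 5.

The constants are also very large, since the identity of Lemma (2.1) may have doubly exponential size in $g$. Moreover, the exponent of our running time grows with $g$, whereas the exponent in [9] does not. We do not know whether arbitrary weights can be handled with an exponent independent of the genus.

## References

[1] F. Barahona, "Balancing signed graphs of fixed genus in polynomial time", Depto. de Matemáticas, Universidad de Chile, Santiago, 1981.

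[2] A. Björklund, T. Husfeldt and N. Taslaman, "Shortest cycle through specified elements", *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms* (2012) 1747–1753.

[3] M. Chimani, C. Dahn, M. Juhnke-Kubitzke, N.M. Kriege, P. Mutzel and A. Nover, "Maximum cut parameterized by crossing number", *Journal of Graph Algorithms and Applications* **24** (2020) 155–170.

[4] J. Edmonds and R.M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems", *Journal of the ACM* **19** (1972) 248–264.

[5] Q. Fang, S. Shao and Y. Wu, "Eulerian-spanning set and coboundary operator: An investigation of maxcut beyond planar graphs", arXiv:2606.00725 (2026).

[6] M.E. Fisher, "On the dimer solution of planar Ising models", *Journal of Mathematical Physics* **7** (1966) 1776–1781.

[7] P.W. Kasteleyn, "Graph theory and crystal physics", in: F. Harary, ed., *Graph theory and theoretical physics* (Academic Press, London, 1967) pp. 43–110.

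[8] A. Galluccio and M. Loebl, "On the theory of Pfaffian orientations. I. Perfect matchings and permanents", *Electronic Journal of Combinatorics* **6** (1999) R6. (The orientable formula was stated without proof in [7].)

[9] A. Galluccio, M. Loebl and J. Vondrák, "Optimization via enumeration: a new algorithm for the max cut problem", *Mathematical Programming* **90** (2001) 273–290.

[10] J. Geelen and R. Kapadia, "Computing girth and cogirth in perturbed graphic matroids", *Combinatorica* **38** (2018) 167–191.

[11] M. Glass and M. Feder, "Maximum cut algorithms and upper bounds for planar and toroidal graphs", arXiv:2606.28478 (2026).

[12] M. Grötschel and G.L. Nemhauser, "A polynomial algorithm for the max-cut problem on graphs without long odd cycles", *Mathematical Programming* **29** (1984) 28–40.

[13] M. Grötschel and W.R. Pulleyblank, "Weakly bipartite graphs and the max-cut problem", *Operations Research Letters* **1** (1981) 23–27.

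[14] Z. Guo, M. Kumar, R. Saptharishi and N. Solomon, "Derandomization from algebraic hardness", *SIAM Journal on Computing* **51** (2022) 315–335.

[15] F.O. Hadlock, "Finding a maximum cut of a planar graph in polynomial time", *SIAM Journal on Computing* **4** (1975) 221–225.

[16] P. Hrubeš and P.S. Joglekar, "On read-$k$ projections of the determinant", *Proc. 42nd Symposium on Theoretical Aspects of Computer Science* (2025).

[17] S. Iwata and Y. Kobayashi, "A weighted linear matroid parity algorithm", *Proc. 49th ACM Symposium on Theory of Computing* (2017) 264–276.

[18] S. Kopparty, "List-decoding multiplicity codes", *Theory of Computing* **11** (2015) 149–182.

[19] B. Mohar, "A linear time algorithm for embedding graphs in an arbitrary surface", *SIAM Journal on Discrete Mathematics* **12** (1999) 6–26.

[20] I. Schlotter and A. Sebő, "Odd paths, cycles and $T$-joins: Connections and algorithms", arXiv:2211.12862 (2022).

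[21] J.T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities", *Journal of the ACM* **27** (1980) 701–717.

[22] G. Tesler, "Matchings in graphs on non-orientable surfaces", *Journal of Combinatorial Theory, Series B* **78** (2000) 198–231.

[23] M. Wahlström, "Abusing the Tutte matrix: An algebraic instance compression for the $K$-set-cycle problem", *Proc. 30th Symposium on Theoretical Aspects of Computer Science* (2013) 341–352.
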